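\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\XX}{X,\overline{X}}
\newcommand{\Trio}{\mathrm{Trio}}
\newcommand{\Why}{\mathrm{Why}}
\newcommand{\Sorp}{\mathrm{Sorp}}
\newcommand{\Which}{\mathrm{Which}}
\newcommand{\PosBool}{\mathrm{PosBool}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\surj}{\operatorname{surj}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\CP}{\mathrm{coNP}^{\mathrm{PP}}}

\title{Containment of Conjunctive Queries with Negative Information\\
over Lattices and Provenance Semirings: A Short Proof}
\author{Claude}
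\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Badia, Noguera, Petreni, Portone and Tannen established complexity bounds for
containment and equivalence of safe (unions of) conjunctive queries with
disequations and negated atoms, over bounded distributive lattices and the
standard provenance semirings. They treat the query classes and the semirings
largely one at a time. We give a short proof of their whole list of bounds,
under the same assumptions.

For the upper bounds we replace a query by the bags of ground literals that its
assignments produce, so that unions, disequations and negation need no separate
treatment. For the lower bounds with disequations, one reduction from
$\forall\exists$3SAT handles containment and equivalence over every idempotent
semiring. With the schema as part of the input, the same reduction shows that
containment of conjunctive queries with disequations over $\N[X]$ and $\Trio(X)$
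is $\CP$-complete, which they had left open.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation~~} A query $P$ is contained in a query $Q$ if the
answer to $P$ is below the answer to $Q$ on every database. For conjunctive
queries (CQs) under set semantics this amounts to the existence of a
homomorphism, and deciding it is NP-complete~\cite{CM}. Badia et
al.~\cite{Badia} recently studied the effect of adding both negative information
to the queries and semiring annotations to the data. Their account takes over
130 pages and, by its own count, over a hundred theorems. This note derives the
same complexity bounds from a few short arguments.

\medskip
\noindent{\bf Negative Information~~} We write CQ$^\neq$, CQN and CQ$^\neq$N for
CQs with disequations, with negated atoms, and with both. The prefix U allows
unions. Under set semantics, containment of CQ$^\neq$s is
$\Pi^p_2$-complete~\cite{Klug,vdM}. Containment of CQNs can be tested by
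completing the left query in all possible ways~\cite{LS}. It is
$\Pi^p_2$-complete for each arity bound $k\geq2$~\cite{Chein} and
coNEXP-complete in general~\cite{Geck}.

\medskip
\noindent{\bf Semiring Semantics~~} Semiring annotations come from~\cite{GKT}.
For positive queries, Green~\cite{Green} and Kostylev, Reutter and
Salamon~\cite{KRS} matched semirings with kinds of homomorphisms. Negated atoms
are treated as proposed by Gr\"adel and Tannen~\cite{GT}: they receive values of
their own, subject to a condition such as being model-defining (md), dually
model-defining (dmd) or provenance-tracking (pt). Bag containment is not among
the problems below. It is undecidable for CQ$^\neq$s~\cite{JKV} and, according
to a recent preprint, already for CQs~\cite{KLM}.

\medskip
\noindent{\bf Contributions~~} We reprove the following theorem, which collects
the nine contributions listed in~\cite{Badia} and the bounds on bag equivalence
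in its tables. Here $\Lat$ is any bounded distributive lattice, queries are
safe, and the schema is part of the input. Definitions are in
\S\ref{sec:prelim}.

\begin{Thm}[Badia et al.~\cite{Badia}]\label{main}
Unless stated otherwise, each claim holds for containment and for equivalence,
and for single queries as well as unions.
\begin{enumerate}
\item[(1)] For CQ$^\neq$s on arbitrary instances, the problems are
$\Pi^p_2$-complete over $\Lat$, $\Which(X)$, $\Sorp(X)$, $\Why(X)$ and $\B[X]$,
and in $\CP$ over $\N[X]$ and $\Trio(X)$.
\item[(2)] Over $\Lat$ with $|\Lat|>2$ (md), and over $\PosBool(\XX)$,
$\Sorp(\XX)$, $\Why(\XX)$ and $\B[\XX]$ (pt or mdpt), they are
$\Pi^p_2$-complete for CQ$^\neq$Ns and NP-complete for CQNs, except that
equivalence of single CQNs is GI-complete over the last three semirings.
\item[(3)] Over $\N[\XX]$ and $\Trio(\XX)$ (pt or mdpt), they are in $\CP$ for
CQ$^\neq$Ns. For single CQNs, containment is NP-complete and equivalence is
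GI-complete. The claims about equivalence also hold over $\N$ (md).
\item[(4)] Over $\B$ and $\Which(X)$ (md), for CQNs and for CQ$^\neq$Ns, they
are $\Pi^p_2$-complete for each arity bound $k\geq2$ and coNEXP-complete in
general. The same holds for CQNs over $\Lat$ (dmd), provided that no disjunct on
the left (for equivalence, on either side) contains an atom and its negation.
\end{enumerate}
\end{Thm}

The proof differs from the original in three places.
\begin{itemize}
\item \emph{Upper bounds (\S\ref{sec:upper}).} In~\cite{Badia} one passes from an
assignment to a completion, an identification and a canonical database, once for
each query class and semiring. We keep only the bag of ground literals that the
assignment produces. Comparisons and unions affect only which bags occur, and a
negated atom is just another literal, so each criterion is proved once. For
$\Trio(X)$, one identity for the powers of a sum replaces the tag signatures,
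indexed homomorphisms and small-model arguments.
\item \emph{Hardness with disequations (\S\ref{sec:diseq}).} The original proof
uses a padded circuit encoding for $\B[X]$, transfers of van der Meyden's
theorem~\cite{vdM} for the other semirings, and, for equivalence, the
$\Pi^p_2$-completeness of graph choosability~\cite{Gutner}. We use one direct
reduction from $\forall\exists$3SAT and need neither theorem.
\item \emph{Hardness with negated atoms (\S\ref{sec:neg}).} One reduction gives
NP-hardness over all the semirings concerned, and one gives all the lower bounds
in item~(4).
\end{itemize}
Appendix~\ref{app}, which is not needed for Theorem~\ref{main}, shows that the
$\CP$ bound is tight for containment with disequations.

Many ingredients are not new. The criteria of \S\ref{sec:upper} restate the
homomorphism criteria of~\cite{Badia}, which extend those
of~\cite{Klug,LS,Green,KRS}. Sums of fresh tokens are used as annotations
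in~\cite{Green,KRS}, and the isomorphism argument goes back to~\cite{CV,Green}.
The identity for powers is classical, and a form of it appears in an auxiliary
lemma of~\cite[App.~C]{Badia}. From~\cite{Badia} we also take the spare values
of \S\ref{sec:can}, the ideas behind Lemmas~\ref{bags} and~\ref{dmd}, the use of
a query that absorbs all tokens, and the idea of comparing two queries that
differ only in their disequations. The construction in \S\ref{sec:diseq}
combines the conflict graph of~\cite{FGLSS} with flips in the style
of~\cite{CFI}.

No result of~\cite{Badia} is assumed. The proof of Theorem~\ref{main} uses only
the following facts.
\begin{enumerate}
\item[(F1)] Truth of $\forall\vec x\,\exists\vec y\,\varphi$, with $\varphi$ in
3-CNF, is $\Pi^p_2$-hard~\cite{Stock}, and 3-colorability is
NP-hard~\cite{GJS}.
\item[(F2)] Isomorphism of finite relational structures reduces to graph
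isomorphism (GI)~\cite{Miller}.
\item[(F3)] If $f,g\in\#\mathrm P$, then $\{x: f(x)>g(x)\}$ is in
PP~\cite{FFK}.
\item[(F4)] Under set semantics, containment of CQNs is $\Pi^p_2$-hard for arity
at most~$2$~\cite{Chein} and coNEXP-hard in general~\cite{Geck}.
\end{enumerate}
Fact (F4) is needed only for item~(4), where~\cite{Badia} assumes it as well.

\section{Preliminaries}\label{sec:prelim}

\subsection{Semirings}

All semirings are commutative, have $0\neq1$, and are ordered by $s\leq s'$ iff
$s+s''=s'$ for some $s''$. A semiring is \emph{idempotent} if $s+s=s$; its sums
are then least upper bounds. Examples are the bounded distributive lattices,
including the two-element lattice $\B$.

Let $X$ be an infinite set of \emph{tokens}. From the polynomial semiring
$\N[X]$ we obtain $\B[X]$ by forgetting coefficients, $\Trio(X)$ by forgetting
exponents, and $\Why(X)$ by forgetting both. These four are ordered
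coefficientwise. Imposing $s+ss'=s$ on $\B[X]$ and $\Why(X)$ gives $\Sorp(X)$
and the lattice $\PosBool(X)$. In these two, $s\leq s'$ iff every monomial of
$s$ is divisible by a monomial of $s'$. Each of the six has a \emph{dual}
version, such as $\N[\XX]$, with a complementary token $\overline x$ for each
$x\in X$. Monomials containing complementary tokens are deleted, and the order
is described as before.

Finally, $\Which(X)$ consists of a zero element and the finite subsets of $X$,
with $1=\emptyset$. On subsets, both operations are union.

\subsection{Queries and their semiring semantics}

A CQ$^\neq$N is an existentially quantified conjunction of \emph{literals}
$R(\vec z)$, $\neg R(\vec z)$ and \emph{comparisons} $z=z'$, $z\neq z'$.
Relations have positive arity. The literals, counted with repetitions, form a
nonempty bag, which we call the \emph{body}. Queries are \emph{safe}: every
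variable occurs in an unnegated literal. The disjuncts of a union, and any two
queries being compared, have the same tuple $\vec u$ of free variables. When we
conjoin queries, their bound variables are renamed apart.

Fix an infinite domain $D$ that includes all variables. A \emph{ground body} is
a finite bag $m$ of literals over $D$. We write $m(\lambda)$ for the
multiplicity of $\lambda$, $\supp m$ for the underlying set, and $n\leq m$ for
inclusion of bags. We call $m$ \emph{consistent} if it contains no atom together
with its negation, and a query consistent if its body is.

\begin{Def}
For a UCQ$^\neq$N $Q$ and a tuple $\vec t$, the bag $Q[\vec t]$ has one member
$v(b)$ for each disjunct of $Q$, with body $b$, and each assignment $v$ of its
variables into $D$ that satisfies its comparisons and sends $\vec u$ to
$\vec t$.
\end{Def}

By safety, $v$ takes its values among the elements of $v(b)$. So only finitely
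many members of $Q[\vec t]$ lie over a given finite subset of $D$.

An \emph{interpretation} $\pi$ gives a semiring value to each literal over some
finite $A\subseteq D$. We let $\pi$ be $0$ on all other literals. The semantics
of $Q$ is
\begin{equation}\label{sem}
\pi\val{Q(\vec t)}=\sum_{m\in Q[\vec t]}\pi(m),
\qquad\text{where}\quad \pi(m)=\prod_{\lambda\in\supp m}\pi(\lambda)^{m(\lambda)}.
\end{equation}

\subsection{Containment and equivalence}

An interpretation is \emph{md} if, for each atom $\alpha$ over $A$, exactly one
of $\alpha,\neg\alpha$ has value $0$. It is \emph{dmd} if exactly one has value
$1$. It is \emph{pt} if atoms have values in $X\cup\{0,1\}$ and negated atoms in
$\overline X\cup\{0,1\}$, and \emph{mdpt} if it is both md and pt. For queries
without negated atoms, \emph{arbitrary instances} means that all interpretations
are allowed.

A \emph{setting} is a semiring together with one of these classes. In a given
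setting, $P\sqsubseteq Q$ means that $\pi\val{P(\vec t)}\leq\pi\val{Q(\vec t)}$
for all $\pi$ in the class and all $\vec t$, and $P\equiv Q$ means containment
both ways. (In~\cite{Badia}, every element of $A$ must occur in an atom of
nonzero value. By safety, deleting the other elements changes no query value, so
the notions agree.)

Under md and mdpt we call the consistent ground bodies \emph{admissible}; the
others always have value $0$. Under the other classes every ground body is
admissible.

\subsection{Canonical interpretations}\label{sec:can}

The \emph{two-valued interpretation} of a finite set $I$ of atoms is defined
over the elements of $I$. It gives $1$ to the atoms in $I$ and to the negations
of the other atoms, and $0$ to the remaining literals. It belongs to every
class.

Now take a setting from items (1)--(3) of Theorem~\ref{main}, other than
$\Which(X)$ and $\N$. The \emph{canonical interpretation} $\pi_r$ of an
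admissible ground body $r$ is defined over the elements of $r$ as follows.
\begin{itemize}
\item Each $\lambda\in\supp r$ gets a token, from $X$ or $\overline X$ according
to its sign. There are two exceptions: over $\Lat$ it gets $1$, and over
$\Why(X)$ and $\Trio(X)$ it gets a sum of $r(\lambda)$ tokens.
\item Under md and mdpt, if neither $\alpha$ nor $\neg\alpha$ is in $r$, then
$\neg\alpha$ gets a \emph{spare} value: a token from $\overline X$ or, over
$\Lat$, a fixed $\epsilon$ with $0<\epsilon<1$.
\item All other literals get $0$.
\end{itemize}
The tokens are chosen distinct and pairwise noncomplementary. So each token
determines its literal, and no monomial is ever deleted. By construction,
$\pi_r$ lies in the required class. When tokens are used, let $\mu_r$ be the
monomial $\pi_r(r)$ or, over $\Why(X)$ and $\Trio(X)$, the product of all the
tokens given to $r$. In either case $\mu_r$ occurs in $\pi_r(r)$.

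\section{Unions of conjunctive queries with disequations and negated atoms
(UCQ$^\neq$Ns)}\label{sec:upper}

We begin with the largest class, since upper bounds pass down to the others.
This section proves the following.

\begin{Thm}\label{upper}
The $\Pi^p_2$, coNEXP and $\CP$ upper bounds of Theorem~\ref{main} hold in all
its settings other than dmd.
\end{Thm}

\subsection{Containment of UCQ$^\neq$Ns}

Table~\ref{tab} defines when a ground body $n$ \emph{covers} a ground body $m$.

\begin{table}[ht]
\centering
\caption{The covering relation. The dual semirings are taken under pt or mdpt,
and $\Sorp(X)$, $\B[X]$ and $\Why(X)$ on arbitrary instances.}\label{tab}
\medskip
\begin{tabular}{|c|l|l|}
\hline
 & \textbf{Semirings} & \textbf{$n$ covers $m$ if}\\
\hline
(a) & $\Lat$ (arbitrary instances, or md if $|\Lat|>2$), $\PosBool(\XX)$
    & $\supp n\subseteq\supp m$\\
(b) & $\Sorp(X)$, $\Sorp(\XX)$ & $n\leq m$\\
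(c) & $\B[X]$, $\B[\XX]$ & $n=m$\\
(d) & $\Why(X)$ & $\supp n=\supp m$, $n\geq m$\\
(e) & $\Why(\XX)$ & $\supp n=\supp m$\\
\hline
\end{tabular}
\end{table}

\begin{Thm}\label{cover}
In the settings of Table~\ref{tab}, $P\sqsubseteq Q$ iff, for all $\vec t$,
every admissible $m\in P[\vec t]$ is covered by some $n\in Q[\vec t]$.
\end{Thm}

\begin{proof}
$(\Leftarrow)$ The sums in~\eqref{sem} are least upper bounds, so it suffices to
see that $\pi(m)\leq\pi(n)$ when $n$ covers $m$. This is trivial in (c). It
follows from $ss'\leq s$ in (b), from $ss'\leq s=s^2$ in (a), and from
$s\leq s^2$ in (d). In (e) the value $s$ of a literal is a token, $0$ or $1$, so
$s=s^2$.

$(\Rightarrow)$ We have $\pi_m(m)\leq\sum_{n\in Q[\vec t]}\pi_m(n)$. Over
$\Lat$, the left side is $1$ and each summand is $0$, $\epsilon$ or $1$. So some
summand is $1$, which means $\supp n\subseteq\supp m$. Over the other semirings,
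some $\pi_m(n)$ has a monomial that divides $\mu_m$ in (a) and (b), or equals
$\mu_m$ in (c)--(e). Since tokens determine their literals, $n$ covers $m$. In
(d) this is because the $n(\lambda)$ factors $\pi_m(\lambda)$ must supply all
$m(\lambda)$ tokens of $\lambda$.
\end{proof}

Over $\B$ and $\Which(X)$ we use completions in place of spare values. Under md,
a \emph{completion} of $m$ is a set $c\supseteq\supp m$ consisting of exactly
one of $\alpha,\neg\alpha$ for each atom $\alpha$ over the elements of $m$. On
arbitrary instances, the only completion is $c=\supp m$.

\begin{Thm}\label{which}
Over $\Which(X)$ (arbitrary instances or md), $P\sqsubseteq Q$ iff for all
$\vec t$, all $m\in P[\vec t]$, all completions $c$ of $m$ and all
$\lambda\in m$, some $n\in Q[\vec t]$ has $\lambda\in\supp n\subseteq c$. Over
$\B$ (md), the same holds with $\lambda$ omitted.
\end{Thm}

\begin{proof}
$(\Leftarrow)$ If $\pi(m)\neq0$, then $m$ has a completion on which $\pi$ is
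nowhere zero. For each $\lambda\in m$, the corresponding $n$ has $\pi(n)\neq0$
and $\pi(\lambda)\subseteq\pi(n)$. Hence
$\pi(m)=\bigcup_{\lambda\in m}\pi(\lambda)\leq\pi\val{Q(\vec t)}$.

$(\Rightarrow)$ Let $\pi$ give $\{x\}$ to $\lambda$, $1$ to the rest of $c$, and
$0$ to all other literals over the elements of $m$. Then $x\in\pi(m)$, so
$x\in\pi(n)$ for some $n\in Q[\vec t]$. This says that
$\lambda\in\supp n\subseteq c$.

Over $\B$, ignore $\lambda$ and $x$ in both directions.
\end{proof}

The remaining semirings keep coefficients, so we count. Let $\surj(i,j)$ be the
number of surjections from an $i$-element set onto a $j$-element set, with
$\surj(0,0)=1$. Writing $[\,\cdot\,]$ for the truth value of a statement, put
\[
w(n,r)=\begin{cases}
[\,n=r\,] & \text{over $\N[X]$ and $\N[\XX]$,}\\
[\,\supp n=r\,] & \text{over $\Trio(\XX)$,}\\
\prod_\lambda\surj(n(\lambda),r(\lambda)) & \text{over $\Trio(X)$,}
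\end{cases}
\qquad\quad
w(Q[\vec t],r)=\sum_{n\in Q[\vec t]}w(n,r).
\]
If $w(n,r)>0$, then $r\leq n$ and $\supp r=\supp n$. So the last sum is finite.

\begin{Thm}\label{count}
Over $\N[X]$ and $\Trio(X)$ (arbitrary instances), and over their duals (pt or
mdpt), $P\sqsubseteq Q$ iff $w(P[\vec t],r)\leq w(Q[\vec t],r)$ for all $\vec t$
and all admissible $r$.
\end{Thm}

\begin{proof}
$(\Leftarrow)$ Fix $\pi$. It suffices to find elements $e(r)$, zero for
inadmissible $r$, such that
\begin{equation}\label{expand}
\pi(n)=\sum_r w(n,r)\,e(r)\qquad\text{for all } n.
\end{equation}
Indeed, then $\pi\val{Q(\vec t)}=\sum_r w(Q[\vec t],r)\,e(r)$, likewise for $P$,
and we compare term by term. In the first two cases take $e(r)=\pi(r)$, using
$\pi(\lambda)^2=\pi(\lambda)$ in the second.

Over $\Trio(X)$, write $\pi(\lambda)=a_1+\dots+a_p$ as a sum of monomials,
repeated according to their coefficients. Each satisfies $a_l^2=a_l$. Expanding
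a power and grouping its terms by the set of indices they use gives
\[
\pi(\lambda)^i=\sum_{j}\surj(i,j)\,e_j(\lambda),
\qquad\text{where}\quad
e_j(\lambda)=\sum_{J\subseteq\{1,\dots,p\},\,|J|=j}\ \prod_{l\in J}a_l .
\]
Multiplying over $\lambda$ yields~\eqref{expand} with
$e(r)=\prod_\lambda e_{r(\lambda)}(\lambda)$.

$(\Rightarrow)$ We may assume $w(P[\vec t],r)>0$, so that $r$ is a set in the
second case. The coefficient of $\mu_r$ in $\pi_r(n)$ is $w(n,r)$. This is
immediate in the first two cases. In the third, each of the $n(\lambda)$ factors
$\pi_r(\lambda)$ chooses one of $r(\lambda)$ tokens, and every token must be
chosen. Now compare the coefficients of $\mu_r$ in
$\pi_r\val{P(\vec t)}\leq\pi_r\val{Q(\vec t)}$.
\end{proof}

\begin{Rmk}
Up to renaming, a member $m$ of $P[\vec t]$ is the body of an identification in
the sense of~\cite{Badia}. The members of $Q[\vec t]$ supported in $\supp m$ are
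the images of the homomorphisms into it. Rows (a)--(e) thus ask for an
arbitrary, injective, exact, bag-onto or set-onto homomorphism, and $w$ counts
exact, set-onto or indexed ones. This recovers the homomorphism criteria of that
paper for these settings.
\end{Rmk}

\subsection{Equivalence of UCQ$^\neq$Ns}

Only $\N$ needs an argument of its own.

\begin{Lem}\label{bags}
Equivalence over $\N$ (md) coincides with equivalence over $\N[\XX]$ (mdpt).
\end{Lem}

\begin{proof}
By Theorem~\ref{count}, the latter says that every consistent $r$ occurs equally
often in $P[\vec t]$ and $Q[\vec t]$. By~\eqref{sem}, this implies the former.
Conversely, substituting positive integers for the tokens of $\pi_r$ gives an md
interpretation in $\N$. So the polynomials $\pi_r\val{P(\vec t)}$ and
$\pi_r\val{Q(\vec t)}$ agree at all positive integer points, and hence have the
same coefficient at $\mu_r$.
\end{proof}

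\begin{proof}[Proof of Theorem~\ref{upper}]
The three criteria are invariant under permutations of $D$. So $\vec t$ and $m$
may be specified by a disjunct of $P$ and a map from its variables to
themselves. A candidate $n$ is specified by a disjunct of $Q$ and an assignment
into the elements of $m$. Both descriptions have polynomial size, so
Theorem~\ref{cover} gives a $\Pi^p_2$ condition. So does Theorem~\ref{which} on
arbitrary instances or for bounded arity, where $c$ has polynomial size. In
general, we refute containment in NEXP by guessing $\vec t,m,c,\lambda$ and
trying every $n$.

To refute the condition of Theorem~\ref{count}, guess $\vec t$, $m$ and an
admissible $r\leq m$. The number $w(Q[\vec t],r)$ is a $\#\mathrm P$ function:
it counts choices of a disjunct, an assignment into the elements of $r$ and,
over $\Trio(X)$, a family of surjections. The same holds for $P$, so by (F3) one
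PP query compares the two numbers.

Equivalence consists of two containments, and all three complexity classes are
closed under intersection. Lemma~\ref{bags} transfers the bound to $\N$.
\end{proof}

\section{Conjunctive queries with disequations (CQ$^\neq$s)}\label{sec:diseq}

All the $\Pi^p_2$ lower bounds in items (1) and (2) are instances of one
statement.

\begin{Thm}\label{hard}
Over every idempotent semiring, containment and equivalence of CQ$^\neq$s are
$\Pi^p_2$-hard, for any class that includes the two-valued interpretations.
\end{Thm}

Let $\Phi=\forall\vec x\,\exists\vec y\,\varphi$ be as in (F1). By a
\emph{triple} we mean a sequence $T=(\ell_1,\ell_2,\ell_3)$ of propositional
literals over $\vec x,\vec y$, no two of them complementary. After discarding
tautologies, we may regard each clause of $\varphi$ as a triple.

We build two queries without free variables. Their variables are $f$, the
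propositional literals $p$ and $\bar p$ themselves, and one variable $z_T$ for
each triple. The query $P$ consists of
\begin{itemize}
\item the atom $F(f)$;
\item the atom $U_p(p,\bar p)$ for each propositional variable $p$, and also
$U_p(\bar p,p)$ if $p$ is existential;
\item the atoms $E_1(\ell_1,z_T)$, $E_2(\ell_2,z_T)$, $E_3(\ell_3,z_T)$ for each
triple $T=(\ell_1,\ell_2,\ell_3)$;
\item the disequation $z_T\neq z_{T'}$ whenever a literal of $T$ is
complementary to a literal of $T'$.
\end{itemize}
The query $Q$ is $P$ with $z_C\neq f$ added for every clause $C$. Both have
polynomial size. One should read $z_T=f$ as ``all literals of $T$ are false''.

A \emph{flip} $g$ exchanges $p$ and $\bar p$ for some set of existential
variables $p$. It fixes $f$ and sends $z_T$ to $z_{gT}$. The flips form a group
$\Gamma$, and each of them permutes the atoms and the disequations of $P$. If
$\sigma$ is a truth assignment, then $\sigma\circ g$ runs once through the truth
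assignments that agree with $\sigma$ on $\vec x$. Let $\sat(\sigma)$ be the
number of these that satisfy $\varphi$. Thus $\Phi$ is true iff
$\sat(\sigma)>0$ for all $\sigma$.

\begin{Lem}\label{flip}
\begin{enumerate}
\item[(i)] If $v$ satisfies the disequations of $P$, then there is a $\sigma$
such that $v\circ g$ satisfies those of $Q$ for at least $\sat(\sigma)$ flips
$g$.
\item[(ii)] For each $\sigma$ there is a finite set $I_\sigma$ of atoms in which
$P$ has exactly $|\Gamma|$ satisfying assignments and $Q$ has exactly
$\sat(\sigma)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The triples $T$ with $v(z_T)=v(f)$ contain no complementary literals between
them, so some $\sigma$ makes all their literals false. If $\sigma\circ g$
satisfies $\varphi$, then for each clause $C$ the triple $gC$ has a literal that
is true under $\sigma$. Hence $v(z_{gC})\neq v(f)$, as required.

(ii) Let $v_\sigma$ send $z_T$ to $f$ if $\sigma$ makes all literals of $T$
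false, and fix every other variable. It satisfies the disequations of $P$. Let
$I_\sigma$ be the image of the atoms of $P$ under $v_\sigma$. The $|\Gamma|$
distinct assignments $v_\sigma\circ g$ all satisfy $P$ in $I_\sigma$.

There are no others. If $h$ sends all atoms into $I_\sigma$, the $F$- and
$U$-atoms force it to fix $f$ and to act on the propositional literals as some
flip $g$. The $E$-atoms leave two options for $h(z_T)$: it is $f$, and all
literals of $gT$ are false; or it is a variable $z_{T'}$ fixed by $v_\sigma$,
and $T'=gT$. Either way $h(z_T)=v_\sigma(z_{gT})$, so $h=v_\sigma\circ g$.

Finally, $v_\sigma\circ g$ satisfies $Q$ iff every $gC$ has a true literal, that
is, iff $\sigma\circ g$ satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Suppose $\Phi$ is true. The assignments $v$ and $v\circ g$ produce the same
ground body, so by (i) every ground body of $P$ is one of $Q$. The converse is
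trivial. By~\eqref{sem} and idempotence, $P\equiv Q$.

If $\Phi$ is false, choose $\sigma$ with $\sat(\sigma)=0$. By (ii), the
two-valued interpretation of $I_\sigma$ gives $1$ to $P$ and $0$ to $Q$. So
$P\not\sqsubseteq Q$.
\end{proof}

\section{(Unions of) conjunctive queries with negated atoms ((U)CQNs)}
\label{sec:neg}

It remains to prove the NP and GI claims, the upper bounds under dmd, and the
lower bounds in item~(4). In this section queries have no comparisons. Hence
$n\in Q[\vec u]$ implies $v(n)\in Q[v(\vec u)]$ for every map $v$.

\subsection{Containment of (U)CQNs}

\begin{Lem}\label{body}
In the settings of item (2), $P\sqsubseteq Q$ holds for UCQNs iff every
admissible body $b$ of a disjunct of $P$ is covered by some $n\in Q[\vec u]$.
\end{Lem}

\begin{proof}
Apply Theorem~\ref{cover}. The condition is necessary because
$b\in P[\vec u]$. Conversely, every admissible $m\in P[\vec t]$ is $v(b)$ for an
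admissible body $b$ and an assignment with $v(\vec u)=\vec t$. If $n$ covers
$b$, then $v(n)\in Q[\vec t]$ covers $v(b)$.
\end{proof}

\begin{Thm}\label{np}
In the settings of item (2), containment of CQNs and of UCQNs is NP-complete.
For single CQNs under pt or mdpt, containment over $\N[\XX]$ and $\Trio(\XX)$
coincides with containment over $\B[\XX]$ and $\Why(\XX)$, respectively.
\end{Thm}

\begin{proof}
Lemma~\ref{body} gives membership in NP. For hardness, let $\Delta(a_1,a_2,a_3)$
consist of the six atoms $E(a_i,a_j)$ with $i\neq j$. Given a graph with
$q\geq1$ edges, let $P$ consist of $q$ copies of $\Delta(c_1,c_2,c_3)$, and let
$Q$ consist of $\Delta(a,a',z_{aa'})$ for each edge $aa'$. All variables are
quantified. A 3-coloring, extended by giving $z_{aa'}$ the third color, maps the
body of $Q$ exactly to that of $P$; so $P\sqsubseteq Q$. Conversely, any cover
of the body of $P$ comes from a 3-coloring.

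For the second claim, let $b$ and $b'$ be the bodies of $P$ and $Q$. If $b$ is
inadmissible, all four containments hold. Otherwise, the condition of
Theorem~\ref{count} at $r=b$ (respectively $r=\supp b$) supplies an
$n\in Q[\vec u]$ that covers $b$. Conversely, suppose that $h(b')\in Q[\vec u]$
covers $b$. The two bags have the same support, so $h$ maps onto the variables
of $P$. Then $v\mapsto v\circ h$ injects $P[\vec t]$ into $Q[\vec t]$ and
preserves $w(\cdot,r)$. So the condition of Theorem~\ref{count} holds.
\end{proof}

\begin{Lem}\label{dmd}
Let $P,Q$ be UCQNs with every disjunct of $P$ consistent. Then $P\sqsubseteq Q$
over $\Lat$ (dmd) iff $P\sqsubseteq Q$ over $\B$ (md).
\end{Lem}

\begin{proof}
An md interpretation in $\B$ is a dmd interpretation in $\Lat$, which gives one
direction. For the other, take a dmd interpretation $\pi$ over $A$, the body $b$
of a disjunct of $P$, and an assignment $v$ into $A$. Complete $b$ by giving
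each undecided atom the sign that has value $1$ under $v$ and $\pi$. By
Theorem~\ref{which}, some $n\in Q[\vec u]$ is supported in this completion. Each
literal of $v(n)$ lies in $v(b)$ or has value $1$. Hence
$\pi(v(b))\leq\pi(v(n))\leq\pi\val{Q(v(\vec u))}$.
\end{proof}

\subsection{Equivalence of (U)CQNs}

\begin{Thm}\label{gi}
The NP- and GI-completeness claims for equivalence in items (2) and (3) hold.
\end{Thm}

\begin{proof}
Membership in NP follows from Theorem~\ref{np}. So does hardness, since
$P\sqsubseteq Q$ iff $P\cup Q\equiv Q$ over an idempotent semiring, and iff
$P\equiv P\wedge Q$ over a lattice, such as $\PosBool(\XX)$.

For the GI claims, Lemma~\ref{bags} and Theorem~\ref{np} leave rows (b), (c) and
(e) of Table~\ref{tab}. A CQN is identically zero iff its body is inadmissible,
as its canonical interpretation shows. So we may assume that both bodies are
admissible. By Lemma~\ref{body}, equivalence means that each body is covered by
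an image of the other under a map fixing $\vec u$. In (b) this forces the bodies
to have equal size, so both covers are equalities. In all three rows the two
maps are therefore onto on variables, and hence bijective.

So $P\equiv Q$ iff a bijection fixing $\vec u$ carries one body to the other, as
bags in (b) and (c), and as sets in (e). Recording signs, multiplicities and
positions in $\vec u$ in the relation names turns this into the problem of (F2).
For hardness, write a graph as a CQ with a unary atom for each vertex and two
binary atoms for each edge.
\end{proof}

\begin{Thm}\label{guard}
Containment of CQNs over $\B$ (md) reduces in polynomial time to containment,
and to equivalence, of consistent CQNs in each setting of item (4). The
reduction adds only one unary relation.
\end{Thm}

\begin{proof}
If $P\wedge Q$ is inconsistent, then $P\sqsubseteq Q$ iff $P$ is inconsistent,
and we output a fixed instance with that answer. Otherwise take a new unary
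relation $U$. Let $P^U$ and $Q^U$ be $P$ and $Q$ with $U(z)$ added for each of
their variables $z$, and form the consistent CQNs
\[
H=(\exists\vec u\,Q)\wedge(\exists z\,U(z)),\qquad
P'=P^U\wedge H,\qquad Q'=P'\wedge Q^U .
\]

Suppose $P\sqsubseteq Q$ over $\B$. Restricting interpretations to $U$ shows
that $P^U\sqsubseteq Q^U$. So $P'\equiv Q'$ over $\B$, and by Lemma~\ref{dmd}
also over $\Lat$ (dmd). Sending all nonzero values to $1$ is a homomorphism
$\Which(X)\to\B$ that preserves md. So over $\Which(X)$ the values of $P'$ and
$Q'$ vanish together. When they do not vanish, they are equal. Indeed, a nonzero
term of $Q^U$ is a product of nonzero terms of $\exists\vec u\,Q$ and
$\exists z\,U(z)$, so its tokens already lie in the value of $H$.

Suppose instead that $P(\vec t)$ is true and $Q(\vec t)$ false in a finite set
$I$ of atoms. Put every element of $I$ into $U$, and add a copy of the unnegated
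atoms of $Q$ on new elements outside $U$. The two-valued interpretation of the
result gives $1$ to $P'(\vec t)$ and $0$ to $Q'(\vec t)$. So
$P'\not\sqsubseteq Q'$ in each setting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Item (1) follows from Theorems~\ref{upper} and~\ref{hard}. Items (2) and (3)
follow from these together with Theorems~\ref{np} and~\ref{gi}. In item (4), the
upper bounds follow from Theorem~\ref{upper} and Lemma~\ref{dmd}, and the lower
bounds from Theorem~\ref{guard} and (F4).
\end{proof}

\section{Concluding remarks}

The proof separates the two sources of difficulty. Disequations raise the
complexity because a map that identifies variables need not preserve them, so
Lemma~\ref{body} fails. Negated atoms raise it in the settings that require
completions. We leave two questions.
\begin{itemize}
\item[1.] What is the exact complexity of \emph{equivalence} of CQ$^\neq$s over
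$\N[X]$ and $\Trio(X)$?
\item[2.] Is containment of UCQNs over $\N[\XX]$ hard for $\CP$? The reduction
below relies on disequations.
\end{itemize}

\appendix

\section{A matching lower bound for $\N[X]$ and $\Trio(X)$}\label{app}

Lemma~\ref{flip} counts assignments, so it also settles a case left open
in~\cite{Badia}. We use the $\mathrm{NP}^{\mathrm{PP}}$-complete problem
E-MAJSAT~\cite{LGM}: given a propositional formula $\psi(\vec x,\vec y)$, is
there a value of $\vec x$ for which more than half of the values of $\vec y$
satisfy $\psi$?

\begin{Thm}
With the schema as part of the input, containment of CQ$^\neq$s is
$\CP$-complete over $\N[X]$ and $\Trio(X)$ (arbitrary instances), and over their
duals (pt or mdpt).
\end{Thm}

\begin{proof}
Membership is in Theorem~\ref{upper}. Given $\psi$, write $\neg\psi$ as a
circuit with $d-1$ gates of fan-in at most two. Introducing an existential
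variable for each gate gives a 3-CNF $\varphi$ whose solutions correspond
bijectively to those of $\neg\psi$. Build $P$, $Q$ and $\Gamma$ from $\varphi$
as in \S\ref{sec:diseq}. Then $\psi$ is a no-instance iff
\begin{equation}\label{half}
2^d\sat(\sigma)\geq|\Gamma|\qquad\text{for all }\sigma .
\end{equation}
With new relations $W$ and $G$, let
\begin{align*}
J&=\exists a,b\,\bigl(W(a)\wedge W(b)\wedge a\neq b\wedge G(a)\bigr),\\
K&=\exists a,b,c\,\bigl(W(a)\wedge W(b)\wedge a\neq b\wedge G(c)\bigr).
\end{align*}
The terms with $c=a$ and those with $c=b$ show that
$\pi\val K\geq2\,\pi\val J$ for every $\pi$. Let $P^*$ be $P$ conjoined with $d$
copies of $J$, and let $Q^*$ be $Q$ conjoined with $d$ copies of $K$.

Assume~\eqref{half}, and consider the pairs $(v,g)$ such that $v\circ g$
satisfies the disequations of $Q$. Sum the value of the ground body of $v$ over
these pairs. Each flip contributes $\pi\val Q$, so the total is
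$|\Gamma|\,\pi\val Q$. By Lemma~\ref{flip}(i), each $v$ satisfying the
disequations of $P$ lies in at least $2^{-d}|\Gamma|$ pairs. Comparing
coefficients gives $2^d\,\pi\val Q\geq\pi\val P$, and so
\[
\pi\val{Q^*}=\pi\val Q\cdot(\pi\val K)^d
\geq 2^d\,\pi\val Q\cdot(\pi\val J)^d\geq\pi\val{P^*}.
\]

Conversely, add $W(a),W(b),G(a)$ to $I_\sigma$, for two new elements $a,b$.
Under the two-valued interpretation, $J$ and $K$ have values $1$ and $2$. By
Lemma~\ref{flip}(ii), $P^*$ and $Q^*$ have values $|\Gamma|$ and
$2^d\sat(\sigma)$. So $P^*\sqsubseteq Q^*$ implies~\eqref{half}.
\end{proof}

\end{document}
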